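# Responsibility and Landslides: A Tight Bound on Dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under majority rule, a landslide leaves each of $n$ voters with a degree of responsibility of about $2/n$, in the sense of Chockler and Halpern. We ask how much of this dilution is unavoidable. We show that the largest degree of responsibility that a monotone voting rule can guarantee to every supporter of the winner, in every election, is $1/(\log_2\log_2 n+O(1))$. An explicit rule attains this value. The impossibility of doing better follows from a tight bound, independent of $n$, on how many voters typically bear a given degree of responsibility. We also obtain the corresponding result for degree of blame.

## 1 Introduction

Chockler and Halpern (2004) refined the structural-model definition of causality by asking how far a cause is from being critical. If $k$ other variables must change before the outcome hinges on it, its *degree of responsibility* is $1/(k+1)$. Their leading example is an election between Mr. B and Mr. G. A supporter of Mr. B has degree of responsibility 1 for a 6–5 victory, $1/6$ for an 11–0 victory, and $1/501$ for a 1001–0 victory.

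Is this dilution a feature of large elections, or only of majority rule? Suppose that we may choose the rule, and want everyone who votes for the winner to bear substantial responsibility, however the others vote. Electing Mr. B when he gets an odd number of votes makes everyone critical, but then a vote for Mr. B can cause him to lose. We therefore require the rule to be monotone. A dictatorship does not help, since all voters but one then have no responsibility at all.

We show that dilution cannot be eliminated, but can be made to grow very slowly. Let $1/D$ be the best guarantee that a monotone rule on $n\ge500$ voters can offer. Then, with all logarithms to base 2,

$$\log\log n-3\;<\;D\;\le\;\lceil\log\log n\rceil+18 .$$

The rule that gives the upper bound treats the candidates symmetrically. An ordinary weighted majority comes within a factor of about 2 of it.

The lower bound follows from a statement about typical elections. Choose Mr. B's popularity $p$ uniformly from $[0,1]$, and let each voter support him independently with probability $p$. We prove that, under every monotone rule, the probability that $m$ or more voters have degree of responsibility at least $1/(k+1)$ is at most

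$$2^{12}\,m^{-1/2^k}.$$

This bound does not involve $n$, and for every $k$ it is tight up to an absolute constant. The main tool is an inequality that extends to sets of voters the fact that Shapley–Shubik indices sum to at most 1.

Much of the later work on responsibility concerns its computation and its use in verification (Chockler, Halpern, and Kupferman 2008; Aleksandrowicz et al. 2017). Harder et al. (2023) study blame as a measure of the importance of a Boolean variable; our quantity $d_i$ is the size of their smallest modified critical set. Naumov and Tao (2025) prove an impossibility theorem about shared responsibility, for an all-or-nothing notion in sequential mechanisms.

The closest work is on voting power. Beisbart (2008), Pennock and Xia (2011), and Dall'Aglio, Fragnelli, and Moretti (2016) consider voters who become critical with the help of others. Aleandri and Dall'Aglio (2024) define higher-rank Shapley–Shubik indices using the distribution above. These papers define and compare indices. To our knowledge, the best possible guarantee has not been studied, and no earlier result rules out a constant one.

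Section 2 recalls the definitions. Section 3 defines dilution and constructs the rules. Section 4 proves the limits on responsibility and blame. Section 5 discusses variants and open questions.

## 2 Responsibility and Blame: A Review

A *causal model* $M$ has an equation for each endogenous variable, and a *context* $\vec u$ fixes the exogenous variables. The intervention $\vec Y\gets\vec y$ replaces the equations for $\vec Y$ by constants. We use the definition of cause due to Halpern and Pearl (2001), as Chockler and Halpern do.

**Definition 2.1 (Cause).** $X=v$ is a *cause* of $\varphi$ in $(M,\vec u)$ if the following hold.

- **AC1.** Both $X=v$ and $\varphi$ are true in $(M,\vec u)$.
- **AC2.** The endogenous variables can be split into $\vec Z$, containing $X$, and $\vec W$, and there are values $v'$ and $\vec w'$, such that
  - (a) $\varphi$ is false under $X\gets v',\ \vec W\gets\vec w'$;
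  - (b) $\varphi$ is true under $X\gets v,\ \vec W\gets\vec w'$, and stays true if any variables in $\vec Z$ are also set to their actual values.

We call $\vec W\gets\vec w'$ a *contingency*.

**Definition 2.2 (Responsibility and blame).** The *degree of responsibility* of a cause is $1/(k+1)$, where $k$ is the least number of variables given non-actual values by a contingency satisfying AC2. A non-cause has degree of responsibility 0. Given a probability distribution on pairs $(M,\vec u)$, the *degree of blame* of $X\gets v$ for $\varphi$ is the expected degree of responsibility of $X=v$ for $\varphi$ after that intervention.

## 3 Voting Rules and Dilution

### 3.1 Dilution

A *profile* is a vector $x\in\{0,1\}^n$, where 1 is a vote for Mr. B. We write $|x|$ for its number of 1s and $\bar x$ for its complement. A *rule* is a function $f:\{0,1\}^n\to\{0,1\}$. It is

- *monotone* if $x\le y$ implies $f(x)\le f(y)$;
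- *neutral* if $f(\bar x)=1-f(x)$;
- *weighted* if, for some $w_i\ge 0$ and $\theta$, we have $f(x)=1$ exactly when $\sum_i w_ix_i\ge\theta$.

We model an election as Chockler and Halpern do. The model $M_f$ has variables $X_1,\dots,X_n$, whose values are supplied by the context, and a variable $\mathit{Win}=f(X_1,\dots,X_n)$. We identify contexts with profiles.

Voter $i$ is *critical* in $x$ if changing $x_i$ changes $f(x)$. Let $d_i(x)$ be the least number of other votes that must be changed to make $i$ critical, with $d_i(x)=\infty$ if this is impossible. Note that $d_i(x)$ does not depend on $x_i$.

**Lemma 3.1.** *If $f$ is monotone, the degree of responsibility of $X_i=x_i$ for $\mathit{Win}=f(x)$ in $(M_f,x)$ is $1/(1+d_i(x))$ if $x_i=f(x)$, and 0 otherwise.*

**Proof.** If $\mathit{Win}\in\vec W$, the two parts of AC2 contradict each other. So a contingency just replaces $x$ by a profile $y$ with $y_i=x_i$. Resetting votes in $\vec Z$ has no effect, and resetting $\mathit{Win}$ restores the actual outcome. Thus AC2 says that $i$ is critical in $y$ and $f(y)=f(x)$. By monotonicity, if $i$ is critical in $y$, then $f(y)=y_i=x_i$. The lemma follows. ∎

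**Definition 3.2 (Dilution).** The *dilution* of a monotone rule $f$ is $D(f)=1+\max_{i,x}d_i(x)$.

However the others vote, at least one choice of $x_i$ puts $i$ on the winning side. Hence $1/D(f)$ is exactly the smallest degree of responsibility ever borne by a supporter of the winner. For majority rule with $n$ odd, $D(f)=(n+1)/2$.

**Example 3.3.** Divide $n=a^2$ voters into $a$ districts of size $a$, and let Mr. B win if some district supports him unanimously. To make a voter critical, we make the rest of her district vote 1 and change at most one vote in each other district. So $D(f)\le2\sqrt n-1$.

No rule whose symmetries act transitively on the voters does much better, by the counting argument of Bartholdi et al. (2021). Starting from the two unanimous profiles, we find sets $S$ and $S'$ of size at most $D(f)$ that can force the outcomes 1 and 0. The image of $S$ under a symmetry must meet $S'$. For a uniformly random symmetry, the intersection has expected size $|S||S'|/n$. Hence $D(f)\ge\sqrt n$.

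**Example 3.4.** Giving voters different roles helps. Let $b=\lceil\log n\rceil$. Form two teams, each with weights $1,2,4,\dots,2^b$, give all remaining voters weight 1, and let $\theta=2^{b+1}$. To make a voter who votes 1 critical, choose a team that does not contain her, and set the other team's votes, apart from hers, to 0. The chosen team can now bring the total to exactly $\theta$. So $D(f)=O(\log n)$.

### 3.2 Rules with small dilution

In Example 3.4, each change corrects one binary digit of the total. We now arrange for successive changes to correct blocks of digits whose lengths form a roughly geometric sequence. Each block is handled by a small group of voters.

**Definition 3.5 (Panel).** A *$(q,c)$-panel* is a set of at most $2q$ voters, with a nonnegative integer score $h$ on their profiles, such that:

- **P1.** Changing a vote from 0 to 1 strictly increases $h$.
- **P2.** The sum $h(y)+h(\bar y)$ is independent of $y$ and is at most $2q^2$.
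- **P3.** Given any profile and any voter $i$, we can give $h$ any residue modulo $q$ by changing at most $c$ votes, none of them $i$'s.

**Lemma 3.6.** *For every $q=2^b\ge2$, there is a $(q,1)$-panel, and there is a $(q,2)$-panel whose score is a weighted sum of the votes.*

**Proof.** The first panel uses the syndrome of the Hamming (1950) code. Label $2q-1$ voters with the nonzero vectors in $\{0,1\}^b$, using the all-ones vector three times and every other vector twice. Let $\mathrm{syn}(y)$ be the bitwise exclusive-or of the labels of those who vote 1, read as an integer in $\{0,\dots,q-1\}$. Put

$$h(y)=q|y|+\mathrm{syn}(y).$$

Changing a vote to 1 increases $h$ by at least $q-(q-1)$, which gives P1. The exclusive-or of all labels is the all-ones vector, so $\mathrm{syn}(\bar y)=q-1-\mathrm{syn}(y)$. Thus $h(y)+h(\bar y)=2q^2-1$, which gives P2. To move to a different syndrome, change the vote of someone whose label is the exclusive-or of the old and new syndromes. There are at least two such voters, which gives P3.

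For the second panel, take three teams, each with weights $1,2,\dots,q/2$. P1 and P2 are immediate. Changing at most one vote in a team shifts $h$ by an element of a set of $q/2+1$ distinct residues: 0, and one of $a,-a$ for each $1\le a\le q/2$. Let $V$ and $V'$ be these sets for two teams not containing $i$. For every residue $e$, the sets $V$ and $e-V'$ intersect, so $e\in V+V'$. This gives P3. ∎

**Theorem 3.7.** *For every $n\ge500$, there is a neutral monotone rule with $D(f)\le\lceil\log\log n\rceil+18$, and a neutral weighted rule with $D(f)\le2\lceil\log\log n\rceil+18$.*

**Proof.** Let $Q=2^{\lceil\log n\rceil}$, so that $n\le Q<2n$. Write $Q=q_1\cdots q_L$, where

$$q_s=2^{2^{s-1}+1}\quad(s<L),\qquad 2\le q_L\le2^{2^{L-1}+1}.$$

For $s\le L$ we have $q_1\cdots q_{s-1}=2^{2^{s-1}+s-2}$. In particular, $L\le\lceil\log\log n\rceil$. Put $u_s=q_{s+1}\cdots q_L$, so that $u_L=1$ and $u_0=Q$. Then

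$$q_s^2u_s=\frac{q_sQ}{q_1\cdots q_{s-1}}\le2^{3-s}Q.\tag{1}$$

Fix $c\in\{1,2\}$. For each $s$, form a $(q_s,c)$-panel as in Lemma 3.6, with score $h_s$. By (1), the panels need at most $2\sqrt Q\sum_{s\ge1}2^{(3-s)/2}<20\sqrt n$ voters in all. Another 18 voters form a *board*. The remaining voters are *ordinary*; there is at least one, since $n\ge500$.

Let $G(x)$ be $\sum_su_sh_s$ plus the total weight of the ordinary voters who vote 1. By P2, $S=G(x)+G(\bar x)$ is a constant. Give each ordinary voter weight 1, except that one gets weight 2 if this is needed to make $S$ odd. By P2 and (1),

$$S\le n+\sum_{s=1}^L2^{4-s}Q<17Q .$$

Let $H(x)$ be $G(x)$ plus $Q$ times the number of board members who vote 1. Define

$$f(x)=1\iff H(x)\ge\theta,\qquad\text{where }\theta=9Q+(S+1)/2 .$$

By P1, $f$ is monotone. It is neutral because $H(x)+H(\bar x)=2\theta-1$. If $c=2$, it is weighted.

Now fix $i$ and $x$. In bounding $d_i(x)$, we may assume that $x_i=1$. It suffices to make $H$ equal to $\theta$ without changing $x_i$, for then changing $x_i$ takes $H$ below $\theta$.

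Visit the panels in the order $s=L,\dots,1$. On reaching panel $s$, we have $G\equiv\theta\pmod{u_s}$; this is trivial for $s=L$. By P3, at most $c$ changes in that panel give $G\equiv\theta\pmod{q_su_s}$, and $q_su_s=u_{s-1}$. So after at most $cL$ changes, $G\equiv\theta\pmod Q$.

Since $0\le G\le S$, we have $|G-(S+1)/2|<9Q$. Hence $\theta-G=aQ$ for some $a\in\{1,\dots,17\}$. At most 17 further changes make exactly $a$ board members vote 1. Since $a\ge1$, we need not change $x_i$. Thus $d_i(x)\le cL+17$. ∎

## 4 The Limits of Responsibility and Blame

In this section $f$ is an arbitrary monotone rule. Let $\mu$ be the distribution on profiles described in the introduction, namely

$$\mu(x)=\frac{1}{(n+1)\binom n{|x|}} .$$

The probability $\mu(d_i=0)$ is the Shapley–Shubik (1954) index of voter $i$ (see Straffin 1977). These indices sum to 1 unless $f$ is constant.

Let $N_k(x)$ be the number of voters with $d_i(x)\le k$. By Lemma 3.1, at most $N_k(x)$ voters have degree of responsibility $1/(k+1)$ or more in $x$.

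### 4.1 The limits of responsibility

A *roll call* is an ordering of the voters. For $0\le t\le n$, let $x^t$ be the profile in which just the first $t$ voters vote 1. If the roll call and the time $t$ are chosen uniformly and independently, then $x^t$ has distribution $\mu$.

A *setting* $\sigma$ of a set $A$ of voters assigns a vote to each member of $A$. Its *size* is $|A|$. Let $f_\sigma(x)$ be the outcome when the votes of $A$ in $x$ are overwritten by $\sigma$. Let $T(\sigma)$ be the first time $t$ with $f_\sigma(x^t)=1$, or $n+1$ if there is none. If $1\le T(\sigma)\le n$, the voter called at that time is the *pivot* of $\sigma$.

The idea of the proof is as follows. If many voters are nearly critical at time $t$, then one of them is probably called close to $t$, and so $T(\sigma)$ is close to $t$ for some small setting $\sigma$. But we show that the times $T(\sigma)$ lie in a few tight clusters, and so are far from most $t$.

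For a set $A$, define $F_{A,t}:\{0,1\}^A\to\{0,1\}$ by $F_{A,t}(\sigma)=f_\sigma(x^t)$. The *leverage* $\lambda_j(A)$ of $j\in A$ is the number of times $t$ at which $F_{A,t}$ depends on the vote of $j$.

**Lemma 4.1.** *If $\sigma$ is a setting of $A$ and $\tau$ is its restriction to $J\subseteq A$, then*
$$|T(\sigma)-T(\tau)|\le\sum_{j\in A\setminus J}\lambda_j(A).$$

**Proof.** The left side counts the times $t$ with $f_\sigma(x^t)\ne f_\tau(x^t)$. These are values of $F_{A,t}$ at two arguments that agree on $J$. So at each such time, $F_{A,t}$ depends on some $j\in A\setminus J$. ∎

The next lemma is the core of the argument. It says that few sets have members who all have high leverage.

**Lemma 4.2.** *For a uniformly random roll call and every $r\ge0$,*
$$\mathbb E\sum_{|A|=r}\ \prod_{j\in A}\lambda_j(A)\;\le\;2^{r(r+1)+\binom r2}\,n^r .$$

**Proof.** The case $r=0$ is trivial, so let $r\ge1$. Call $A$ *reachable* in a roll call if it can be listed as $j_1,\dots,j_r$ so that, for $0\le s<r$, voter $j_{s+1}$ is the pivot of some setting of $\{j_1,\dots,j_s\}$. There are $2^s$ such settings, each with at most one pivot. So in any roll call, at most $2^{\binom r2}$ sets of size $r$ are reachable. It therefore suffices to prove, for each $A$ of size $r$, that

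$$\mathbb E\prod_{j\in A}\lambda_j(A)\le2^{r(r+1)}n^r\Pr(A\text{ is reachable}).\tag{2}$$

We prove (2) conditional on the relative order of the *outsiders*, the voters not in $A$.

For $0\le u\le n-r$, let $g_u:\{0,1\}^A\to\{0,1\}$ give the outcome when just the first $u$ outsiders vote 1. A *phase* is a maximal interval of values of $u$ on which $g_u$ is the same function. Since $g_0\le g_1\le\cdots$, the functions of different phases take the value 1 on different numbers of arguments. So fewer than $2^r$ phases have a nonconstant function.

We have $F_{A,t}=g_{u(t)}$, where $u(t)$ is the number of outsiders among the first $t$ voters. If some $j\in A$ affects no $g_u$, then $\lambda_j(A)=0$ and there is nothing to prove. Otherwise, rank the phases by decreasing length, breaking ties by position. Let $I_j$ be the first phase in this ranking whose function depends on $j$.

The sequence $u(0),\dots,u(n)$ runs through $0,\dots,n-r$ with $r$ repetitions in all. Hence, wherever the members of $A$ are placed in the roll call,

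$$\lambda_j(A)\le2^r|I_j|+r\le2^{r+1}|I_j|.\tag{3}$$

The *slot* of $j\in A$ is the number of outsiders called before $j$. There are $n!/(n-r)!\le n^r$ equally likely ways to complete the roll call, and every assignment of slots arises from at least one of them. So, with probability at least $n^{-r}\prod_j|I_j|$, every $j\in A$ has its slot in $I_j$. By (3), it remains only to show that $A$ is reachable in this event.

For this, we show that every proper subset $J\subset A$ has a setting whose pivot is in $A\setminus J$. Let $I$ be the first-ranked phase among the $I_j$ with $j\in A\setminus J$, and let $g$ be its function. Let $C$ be the set of voters in $A\setminus J$ on whom $g$ depends. Then $C$ is nonempty. If $j\in C$, then $I_j$ is ranked no later than $I$ by the definition of $I_j$, and no earlier by the choice of $I$. So $I_j=I$, and every member of $C$ has its slot in $I$.

Choose a setting $\sigma$ of $J$ under which $g$ is nonconstant. It leaves a nonconstant monotone function $g'$ of the votes of $C$. Throughout the interval of times with $u(t)\in I$, the outcome $f_\sigma(x^t)$ is $g'$ applied to the votes of $C$ in $x^t$. These votes are all 0 at the first such time and all 1 at the last. So the outcome changes within the interval, when a member of $C$ is called. That voter is the pivot of $\sigma$. ∎

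We can now prove the main bound.

**Theorem 4.3.** *For every monotone rule, on any number of voters, and all integers $k\ge0$ and $m\ge1$,*
$$\mu(N_k\ge m)\le2^{12}\,m^{-1/2^k}.$$

**Proof.** Put $\eta=m^{-1/2^k}$. We may assume that $\eta<2^{-12}$ and $m\le n$. For $0\le r\le k$, let

$$\Delta_r=2^{4r+9}\,\eta^{2^r}\,n .$$

Then $\Delta_{r+1}\le\Delta_r/2$ and $\Delta_k\ge512\,n/m$. In a given roll call, say that time $t$ is *exposed* if $|T(\sigma)-t|\le\Delta_r$ for some setting $\sigma$ of some size $r\le k$.

*Few times are exposed.* Suppose that $t$ is exposed. Choose a witness $\sigma$ of the smallest size $r$, and let it be a setting of $A$. List $A$ as $j_1,\dots,j_r$ in order of nonincreasing leverage. For $0\le s<r$, let $\tau$ be the restriction of $\sigma$ to $\{j_1,\dots,j_s\}$. By minimality, $|T(\tau)-t|>\Delta_s$, whereas $|T(\sigma)-t|\le\Delta_s/2$. Lemma 4.1 gives

$$(r-s)\,\lambda_{j_{s+1}}(A)\ge|T(\sigma)-T(\tau)|>\Delta_s/2 .$$

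Multiplying over $s$, and using $r!\le2^{\binom r2}$, we get

$$\prod_{j\in A}\lambda_j(A)\ \ge\ \frac{\prod_{s<r}\Delta_s}{2^r\,r!}\ \ge\ 2^{2r^2+6r-\binom r2}\,\eta^{2^r-1}\,n^r.\tag{4}$$

By Lemma 4.2, the expected number of sets of size $r$ that satisfy (4) is at most $2^{-6r}\eta^{1-2^r}$. Each has $2^r$ settings, and each setting witnesses at most $2\Delta_r+1\le3\Delta_r$ times. So the expected number of exposed times is at most

$$\sum_{r=0}^k2^{-6r}\eta^{1-2^r}\cdot2^r\cdot3\Delta_r=\sum_{r=0}^k3\cdot2^{9-r}\eta n<3\cdot2^{10}\eta n .$$

A uniformly random time is therefore exposed with probability at most $3\cdot2^{10}\eta$.

*Times with many nearly critical voters are usually exposed.* Condition on $t$ and on $x^t=x$, where $N_k(x)\ge m$. The first $t$ voters are in uniformly random order, as are the rest. At least $m/2$ of the voters with $d_i(x)\le k$ vote the same way in $x$. Let $\ell=\lfloor\Delta_k\rfloor\ge256\,n/m$.

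Suppose that they vote 0. The probability that none of them is called in $(t,t+\ell]$ is at most $(1-m/2n)^\ell<1/4$. If one of them, say $i$, is called then, let $\sigma$ be a setting of at most $k$ other voters that makes $i$ critical in $x$. We have $f_\sigma(x^t)=0$ and, by monotonicity, $f_\sigma$ is 1 once $i$ has been called. So $t<T(\sigma)\le t+\ell$.

If they vote 1, then with probability at least $3/4$ one of them, say $i$, is called in $(t-\ell,t]$. For the corresponding $\sigma$, we have $f_\sigma(x^t)=1$, while $f_\sigma$ is 0 before $i$ is called. So $t-\ell<T(\sigma)\le t$.

In either case, $t$ is exposed with conditional probability at least $3/4$. Hence $\frac34\,\mu(N_k\ge m)\le3\cdot2^{10}\eta$, as required. ∎

The counting of orderings in Lemma 4.2 is in the spirit of Lubell (1966). The repeated squaring of scales, here and in Theorem 3.7, parallels the greedy expansion into unit fractions (Sylvester 1880).

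**Corollary 4.4.** *Every monotone rule on $n\ge2$ voters has $D(f)>\log\log n-3$. Hence the least possible dilution is $\log\log n+O(1)$.*

**Proof.** If $D(f)=k+1$ is finite, then $N_k(x)=n$ for every $x$. Theorem 4.3 with $m=n$ gives $\log n\le12\cdot2^k<2^{D(f)+3}$. The second claim now follows from Theorem 3.7. ∎

Theorem 4.3 is itself tight, even for weighted rules. To see this, take $n=2m$ in the next result.

**Theorem 4.5.** *For all $k\ge0$ and $n\ge8$, there is a weighted rule under which, with $\mu$-probability at least $2^{-10}n^{-1/2^k}$, at least $n/2$ voters have degree of responsibility $1/(k+1)$ or more. The contingencies need change only votes for the winner.*

**Proof.** Let $u_k=1$. For $s=k,\dots,1$, put

$$q_s=\max\bigl(1,\lfloor2^{-s-1}\sqrt{n/u_s}\rfloor\bigr),\qquad u_{s-1}=q_su_s .$$

Then $u_{s-1}/n\ge2^{-s-2}\sqrt{u_s/n}$. Since $\sum_{s\ge1}(s+2)2^{1-s}=8$, it follows that $u_0/n\ge2^{-8}n^{-1/2^k}$.

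For each $1\le s\le k$ and $1\le a<q_s$, take $2^s$ *special* voters of weight $au_s$. For a given $s$, these have total weight at most $2^{-s-3}n$. So all the special voters together weigh at most $n/8$. The remaining voters are *ordinary* and have weight 1. Let $\theta=\lceil3n/4\rceil$.

Fix an integer $e$ with $0\le e<u_0$, and write $e=\sum_sa_su_s$ with $0\le a_s<q_s$. Then $e\le n/8$, so $\theta+e\le n$. In a random roll call, let $t$ be the first time at which the total weight reaches or passes $\theta+e$. At least $5n/8$ ordinary voters vote 1 in $x^t$. We exclude two bad events.

The first is that the voter called at time $t$ is special. Given the order of the others, a voter of weight $w$ is called at time $t$ in at most $w$ of her $n$ possible positions, since the partial totals of the others are distinct integers. So this event has probability at most $1/8$.

The second is that, for some $s$ with $a_s\ne0$, all $2^s$ special voters of weight $a_su_s$ are called after time $\lceil5n/8\rceil$. This has probability at most $\sum_{s\ge1}(3/8)^{2^s}<1/4$.

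With probability at least $1/2$, neither event occurs. Then $x^t$ has weight exactly $\theta+e$, and changing at most $k$ special votes from 1 to 0 brings it to exactly $\theta$. This makes every ordinary supporter of Mr. B critical. Different values of $e$ give different such times. So the probability in the theorem is at least $u_0/(2(n+1))\ge2^{-10}n^{-1/2^k}$. ∎

### 4.2 The limits of blame

Suppose that the voters know the rule, and that their uncertainty about the profile is given by $\mu$. Let $b_i(f)$ be the degree of blame of $X_i\gets1$ for $\mathit{Win}=1$. Blame is an average, so one might hope to make it much larger than the worst-case guarantee. This is not possible.

**Theorem 4.6.** *Over neutral monotone rules on $n$ voters, the maximum of $\min_ib_i(f)$ is $1/(2\log\log n+O(1))$. The same holds for the maximum of $\frac1n\sum_ib_i(f)$.*

**Proof.** By Lemma 3.1, $b_i(f)$ is the expectation of $1/(1+d_i)$ times the indicator that $i$ would be on the winning side by voting 1. By neutrality and the symmetry of $\mu$, the same is true with 0 in place of 1. At least one of the two indicators is 1, and both are exactly when $d_i=0$. Thus

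$$2b_i(f)=\mathbb E\,\frac1{1+d_i}+\mu(d_i=0).\tag{5}$$

For the first rule of Theorem 3.7, this gives $b_i(f)\ge1/(2\lceil\log\log n\rceil+36)$ for every $i$.

For the upper bound, we first observe that

$$\mathbb E\,N_k\le2^{13}\,n^{1-1/2^k}.\tag{6}$$

For $k\ge1$, this follows by summing Theorem 4.3 over $1\le m\le n$. For $k=0$, the left side is the sum of the Shapley–Shubik indices.

Let $K=\lfloor\log\log n\rfloor-4$, where $n$ is large enough that $K\ge1$. Let $d=d_i(x)$, with $i$ uniform and $x$ drawn from $\mu$. For $1\le j\le K$, (6) gives $\Pr(d\le K-j)\le2^{13-2^{j+4}}\le16^{-j}$. Moreover,

$$\frac1{K+1-j}-\frac1{K+1}\le\frac{j(j+1)}{(K+1)^2}.$$

Therefore

$$\mathbb E\,\frac1{1+d}\le\frac1{K+1}+\sum_{j\ge1}\frac{j(j+1)16^{-j}}{(K+1)^2}\le\frac1{K+1}+\frac1{(K+1)^2}\le\frac1K .$$

Averaging (5) over $i$ gives $\frac1n\sum_ib_i(f)\le\frac1{2K}+\frac1{2n}$, which completes the proof. ∎

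## 5 Discussion

The dilution in Chockler and Halpern's voting example is due mostly to the rule. It is about $n/2$ under majority rule, and at least $\sqrt n$ whenever all voters have the same role. Monotonicity alone forces only $\log\log n$. We have not optimized the constants, and for realistic $n$ the additive constant in Theorem 3.7 is the larger term.

The results also have a reading in terms of fault tolerance, where a component with a high degree of responsibility is a weak point. Consider any monotone system whose components fail independently at a uniformly random rate. By Theorem 4.3, with probability at least $1/2$, fewer than $2^{13\cdot2^k}$ components are within $k$ failures or repairs of being critical, however large the system is.

Halpern and Pearl (2005) later strengthened AC2(b), so that $\varphi$ must also survive every part of the contingency. In $M_f$, a contingency that passes this test still works when restricted to the supporters of the winner, by monotonicity. The degree of responsibility then becomes the reciprocal of the *order of criticality* of Dall'Aglio, Fragnelli, and Moretti (2016), as extended to both outcomes by Aleandri and Dall'Aglio (2024). It can only decrease, so all our upper bounds on responsibility and blame remain valid.

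Theorem 4.5 remains valid under that definition as well. Together with (6), it determines how large the higher-rank Shapley–Shubik indices of Aleandri and Dall'Aglio can be. Their sum over all voters and all ranks up to $k+1$ has maximum $\Theta(n^{1-1/2^k})$, uniformly in $k$.

Two questions remain open. The contingencies in Theorem 3.7 change votes in both directions, so we do not know the best worst-case guarantee under the 2005 definition. And for weighted rules, we have located the least dilution only between $\log\log n-O(1)$ and $2\log\log n+O(1)$.
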